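# A Cube-Root Law for the Convex Relaxation of Vectorial Mumford-Shah Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of Strekalovskiy, Chambolle and Cremers makes the vectorial Mumford-Shah problem tractable by lifting each of the $k$ channels separately. We determine how much this loses. For the piecewise constant model with quadratic data term, the true minimum is at most $(1+o(1))(6k)^{1/3}$ times the relaxed one as $k\to\infty$, uniformly over bounded images, bounded domains and dimensions. This factor, including the constant 6, is optimal if the dimension may grow with $k$. Its order is attained on suitable domains in every fixed dimension $n\ge3$. For $C^1$ images and vanishing edge weight we also treat the piecewise smooth model. There the relaxed minimum is governed by the Frobenius norm of the image Jacobian, and the true minimum, up to sharp universal constants, by its nuclear norm.

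## 1. Introduction

### 1.1. The Price of Separate Lifting

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $f:\Omega\to\mathbb R^k$ be a bounded image. The weak form of the Mumford-Shah functional [14] is

$$MS^{\alpha,\lambda}(u)=\int_\Omega|u-f|^2dx+\alpha\int_\Omega|\nabla u|^2dx+\lambda\mathcal H^{n-1}(J_u),\qquad u\in SBV(\Omega;\mathbb R^k).\tag{1}$$

The value $\alpha=\infty$ imposes $\nabla u=0$. This is the partitioning model, in which both the regions and their colors are unknown.

The relaxation $\mathcal F^{\alpha,\lambda}$ of [17] replaces the color $u(x)$ by $k$ probability measures on the line, coupled through a common budget for edges. Its size is therefore linear in $k$. It agrees with (1) on graphs, but its minimizers need not be graphs. We ask how large the *gap* $\min MS/\inf\mathcal F$ can be for $k$ channels, and which images cause it.

### 1.2. Related Work

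The scalar relaxation comes from the calibration method [1] and was made computational in [15]. Carioni and Patrini [5] recently showed that it can have a gap in the plane. The vectorial approach was developed further in [13, 18].

A priori bounds are known for partitioning. The rounding of Kleinberg and Tardos [10], transferred to the continuum by Lellmann, Lenzen and Schnörr [11], loses a factor 2 for one channel. Applied to each channel, it bounds the gap by $2k$. We know of no better published bound for [17], nor of a lower bound that grows with $k$. For scalar images, the limit $\lambda\to0$ of (1) was studied by Rieger and Tilli [16].

Our rounding uses exponential clocks [4]. With Gaussian weights they give a finite version of the Gaussian-Voronoi tessellation of [7]. That round kernels save a square root of the dimension is known from [6, 9], and the trimmed averages of Section 3.3 are standard in robust statistics [8]. Our lower bound uses the Gaussian multi-bubble theorem of Milman and Neeman [12] and an elementary case of the gradient estimate of Bakry and Ledoux [3].

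### 1.3. Contributions

All results concern the quadratic data term in (1).

- For $\alpha=\infty$, the gap is at most $(6k)^{1/3}+Ck^{2/9}\log 2k$ with an absolute constant $C$, for every $n$, $\Omega$, $f$ and $\lambda$ (Theorem 1).
- For $C^1$ images, fixed $\alpha\in(0,\infty]$ and $|\partial\Omega|=0$, we compute the leading term of the relaxed minimum as $\lambda\to0$. We bound that of the true minimum from both sides by the nuclear norm of $\nabla f$. The two terms agree exactly when $\nabla f$ has rank at most one (Theorem 2).
- For $\alpha=\infty$, the gap can exceed $(6k)^{1/3}-4$ on a cube of dimension $n=k$. In each fixed dimension $n\ge3$ it can exceed $(3k)^{1/3}-3$ on a domain with thin tubes (Theorem 3).

The same statements hold for the linear complexity variant of [17].

## 2. Preliminaries

We use standard facts about $SBV$ from [2]: compactness and lower semicontinuity, slicing, and the representation of piecewise constant functions by countable partitions of finite perimeter. Projecting $u$ onto a ball that contains the range of $f$ does not increase (1). Hence bounded minimizers exist, and the minimum on $\Omega$ is the supremum of the minima on open sets $U\Subset\Omega$.

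We call $u$ *simple with edge set $S$* if $S$ is relatively closed, $\mathcal H^{n-1}(S)<\infty$, and $u$ takes finitely many values and is locally constant off $S$. Then $u\in SBV$ and $J_u\subset S$.

A relaxed solution consists of functions $v_i\in BV_{\rm loc}(\Omega\times\mathbb R)$ of the form $v_i(x,t)=\mu_{i,x}((t,\infty))$. Each $\mu_{i,x}$ is a probability measure on a fixed bounded interval whose interior contains $\overline{f_i(\Omega)}$. Put

$$D(x)=\sum_{i=1}^k\int(t-f_i(x))^2\,d\mu_{i,x}(t).$$

For continuous $f$, eliminating the vertical dual variables in [17] gives

$$\mathcal F^{\alpha,\lambda}(v)=\int_\Omega D\,dx+\sup_\sigma\sum_{i=1}^k\Big(\int\sigma_i\cdot D_xv_i-\frac1{4\alpha}\int_\Omega\int|\sigma_i|^2d\mu_{i,x}\,dx\Big).\tag{2}$$

We take (2) as the definition for all bounded Borel $f$. The supremum is over $\sigma_i\in C_c(\Omega\times\mathbb R;\mathbb R^n)$ for which there are budgets $\lambda_i(x)$ with

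$$\Big|\int_t^{t'}\sigma_i(x,s)\,ds\Big|\le\lambda_i(x)\quad\forall\,t<t',\qquad\sum_i\lambda_i(x)\le\lambda.\tag{3}$$

By mollification, smooth fields give the same value. The linear complexity variant allows only $\sigma_i=\partial_tq_i$ with $|q_i|\le\lambda_i/2$, so its value is at most (2). We only ever bound $\mathcal F$ from below with such fields, so our results cover both versions.

For a matrix $M$, $|M|$ is the Frobenius norm and $|M|_*$ is the nuclear norm, the sum of the singular values. The letter $C$ denotes absolute constants. We set $c_0=(9/16)^{1/3}$ and often use

$$\inf_{s>0}\,(as^2+b/s)=3\,(ab^2/4)^{1/3}\qquad(a,b\ge0).\tag{4}$$

## 3. Rounding the Relaxed Solution

In this section $\alpha=\infty$. Fix a relaxed solution $\bar v$, an open set $U\Subset\Omega$ and $\varepsilon>0$. Let $v$ be a mollification of $\bar v$ in $(x,t)$. Its measures have smooth densities $p_i=-\partial_tv_i$, compactly supported in $t$. Let $D$ be its data term and put

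$$m(x)=\tfrac12\max_i\int|\nabla_xp_i(x,t)|\,dt.$$

Take $q_i\in C_c^\infty(U\times\mathbb R;\mathbb R^n)$ with $\sum_i\sup_t|q_i(x,t)|\le\lambda/2$. The mollified fields $\partial_tq_i$ satisfy (3), and testing $\bar v$ with them gives $\sum_i\int q_i\cdot\nabla_xp_i$. The supremum over $q$ is $\lambda\int_Um$. The data term is continuous under mollification. For a small enough mollifier we therefore have

$$\int_U(D+\lambda m)\,dx\le\mathcal F^{\infty,\lambda}(\bar v)+\varepsilon.\tag{5}$$

Since $\int\nabla_xp_i\,dt=0$, we also have

$$|\nabla_xv_i(x,t)|\le m(x).\tag{6}$$

### 3.1. Scalar Case

We first put rounding by exponential clocks [4, 10] in the form we need. Let $\pi_1,\dots,\pi_q\ge0$ be $C^1$ near $\overline U$ with sum one. Let $E_1,\dots,E_q$ be independent standard exponential variables. Let $S$ be the set of $x\in U$ where $\max_j\pi_j(x)/E_j$ is attained more than once, and let $j(x)$ be the maximizing index elsewhere. Then $S$ is relatively closed, $j$ is locally constant off $S$, and $\pi_{j(x)}(x)>0$. Moreover, $\mathbb P(j(x)=j)=\pi_j(x)$.

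**Proposition 1.** *The tie set satisfies*

$$\mathbb E\,\mathcal H^{n-1}(S)\le\int_U\sum_{i<j}|\pi_i\nabla\pi_j-\pi_j\nabla\pi_i|\,dx\le\int_U\sum_j|\nabla\pi_j|\,dx.\tag{7}$$

*Proof.* Fix $i<j$ and put $a=\pi_i+\pi_j$. The variables $T=E_i+E_j$ and $V=E_i/T$ are independent, and $V$ is uniform on $[0,1]$. Both $i$ and $j$ are maximal at $x$ exactly when $a>0$, $\pi_i/a=V$, and $E_l\ge T\pi_l/a$ for all other $l$. The last event is independent of $V$ and has probability $\mathbb E\,e^{-T(1-a)/a}=a^2$. By the coarea formula, this part of $S$ has expected measure

$$\int_{\{a>0\}}a^2\,|\nabla(\pi_i/a)|\,dx=\int_U|\pi_i\nabla\pi_j-\pi_j\nabla\pi_i|\,dx.$$

Summing gives the first bound. The triangle inequality gives the second. $\square$

For $k=1$, take for $\pi_j$ the masses of short intervals. Then $\sum_j|\nabla\pi_j|\le2m$, which recovers the factor 2 of [10, 11].

### 3.2. Vectorial Case: Gaussian Colors

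For $k$ channels we draw the whole color from a Gaussian. Then the first bound in (7) combines the channels in $\ell^2$ instead of $\ell^1$.

**Proposition 2.** *Let $g$ be $C^1$ near $\overline U$ with values in $\mathbb R^d$, let $A\in\mathbb R^{k\times d}$, and let $\varepsilon>0$. There is a simple $u$ on $U$, with edge set $S$, such that*

$$\int_U|u-f|^2dx+\lambda\mathcal H^{n-1}(S)\le\int_U\Big(|Ag-f|^2+|A|^2+\frac{\lambda}{\sqrt2}|\nabla g|\Big)dx+\varepsilon.\tag{8}$$

*Proof.* Let $\Pi$ be the projection onto a ball containing the range of $f$. Split $\mathbb R^d$ into finitely many Borel sets $B_j$, on each of which $\Pi Ay$ is within $\varepsilon'$ of a constant $c_j$. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$. Apply the clocks to $\pi_j(x)=\mathbb P(g(x)+G\in B_j)$ and put $u(x)=c_{j(x)}$. Then

$$\mathbb E|u-f|^2\le\mathbb E|A(g+G)-f|^2+O(\varepsilon')=|Ag-f|^2+|A|^2+O(\varepsilon').$$

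Differentiating the Gaussian density gives

$$\pi_i\nabla\pi_j-\pi_j\nabla\pi_i=\mathbb E\big[\nabla g^{\top}(G'-G)\,\mathbf 1_{B_i}(g+G)\,\mathbf 1_{B_j}(g+G')\big].$$

The norms of these vectors, summed over $i<j$, total at most $\frac12\mathbb E|\nabla g^\top(G'-G)|\le|\nabla g|/\sqrt2$. By Proposition 1, (8) holds in expectation for small $\varepsilon'$, and so it holds for some realization. $\square$

This proof works on any bounded open set $U$.

### 3.3. Choosing the Noise Level

The Gaussian should be centered at an average of the relaxed solution, with width proportional to its spread. We measure the spread by

$$\ell_i(x,\theta)=\int\big(v_i(1-v_i)-\theta\big)_+dt,\qquad L(x,\theta)=\Big(\sum_i\ell_i(x,\theta)^2\Big)^{1/2},\qquad\theta\ge0.$$

Both functions are continuous and non-increasing in $\theta$. Integration by parts gives $\ell_i(x,0)=\int(t-f_i)(1-2v_i)\,p_i\,dt$, and $\int(1-2v_i)^2p_i\,dt=\frac13$. The Cauchy-Schwarz inequality then yields the classical bound for Gini's mean difference:

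$$L(x,0)\le\sqrt{D(x)/3}.\tag{9}$$

The spread may change by arbitrarily many orders of magnitude along a path on which $\int m$ is small. We therefore cannot afford to cut along its level sets. The next proposition finds a locally constant substitute whose edge set costs only a logarithm of $k$.

**Proposition 3.** *Let $0<\delta\le\frac1{12}$. There is a positive simple function $\tau$ on $U$, with edge set $S$, such that*

$$L(x,\delta)\le\tau(x)\le e^{2\delta}\sqrt{D(x)/3}\quad\text{off }S,\qquad\mathcal H^{n-1}(S)\le\frac{C}{\delta^2}\log\frac{2k}\delta\int_Um\,dx.\tag{10}$$

*Proof. Step 1: a coarse scale.* Let $X_i,X_i'$ be independent with density $p_i(x,\cdot)$, and let $K=1+\lceil\log2k\rceil$. Fix a smooth non-decreasing $\chi$ that equals 0 on $[0,\frac12]$ and 1 on $[1,\infty)$. For $r>0$ define

$$y_i(x,r)=\frac2{\delta^2}\,\mathbb P(|X_i-X_i'|>r),\qquad Z=\sum_iy_i^K,\qquad T=\chi(Z).$$

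These functions are non-increasing in $r$. Uniformly in $x$, we have $T=1$ for small $r$ and $T=0$ for large $r$. Thus

$$\pi_j(x)=T(x,2^{j-1})-T(x,2^j),\qquad j\in\mathbb Z,$$

is a finite partition of unity.

Fix $x$. The sum $\sum_j|\nabla\pi_j|$ is at most the variation in $r$ of

$$\nabla_xT=K\sum_i\chi'(Z)\,y_i^{K-1}\,\nabla_xy_i.$$

This vanishes up to the first value $r_0$ at which $Z=1$. On $[r_0,\infty)$ use the submultiplicative norm $\|a\|=\sup|a|+\operatorname{Var}a$. Monotonicity gives $\|\chi'(Z)\|\le C$ and $\|y_i^{K-1}\|\le2y_i(x,r_0)^{K-1}$. The $x$-gradient of $p_i(x,t)p_i(x,t')$ has integral norm at most $4m$, so $\|\nabla_xy_i\|\le16m/\delta^2$. Hölder's inequality gives $\sum_iy_i(x,r_0)^{K-1}\le k^{1/K}\le e$. Therefore

$$\sum_j|\nabla\pi_j|\le CK\delta^{-2}m.$$

By Proposition 1, a relatively closed set of area at most $CK\delta^{-2}\int_Um$ divides $U$ into finitely many open sets $U_j$, with $\pi_j>0$ on $U_j$.

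*Step 2: size of the coarse scale.* Let $x\in U_j$, so that $Z(x,2^j)<1$ and $Z(x,2^{j-1})>\frac12$.

Suppose $v_i(1-v_i)>\delta/2$ at two points $t<t'$ with $t'-t>2^j$. Then $\mathbb P(X_i\le t)$ and $\mathbb P(X_i>t')$ both exceed $\delta/2$. This gives $y_i(x,2^j)>1$, a contradiction. Hence $\ell_i(x,\delta/2)\le2^j/4$ for every $i$.

On the other hand, $y_i(x,2^{j-1})>(2k)^{-1/K}\ge1/e$ for some $i$. Hence $2D(x)\ge\mathbb E|X_i-X_i'|^2\ge4^j\delta^2/(8e)$. With the constant $\rho=\delta^22^j/12$, we obtain

$$\rho\le\delta\sqrt{D(x)/3},\qquad L(x,\delta/2)\le3\sqrt k\,\delta^{-2}\rho\qquad\text{on }U_j.\tag{11}$$

*Step 3: the fine scale.* On $U_j$ put

$$\zeta(x)=\frac2\delta\int_{\delta/2}^{\delta}\log\big(\rho+L(x,\theta)\big)\,d\theta.$$

By (9) and (11), $L(x,\delta)\le e^{\zeta(x)}\le(1+\delta)\sqrt{D(x)/3}$.

For $x'$ near $x$, let $\omega=\max_i\sup_t|v_i(x',t)-v_i(x,t)|$. Then $L(x',\theta)\le L(x,\theta-\omega)$, and shifting the interval of integration gives

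$$\zeta(x')-\zeta(x)\le\frac{2\omega}\delta\log\Big(1+\frac{L(x,\delta/2-\omega)}\rho\Big).$$

So $\zeta$ is locally Lipschitz. By (6) and (11), $|\nabla\zeta|\le2\delta^{-1}\log(1+3\sqrt k\,\delta^{-2})\,m$ almost everywhere.

By the coarea formula, for some $t_0$ the set $\{\zeta\in t_0+\delta\mathbb Z\}$ has area at most $\delta^{-1}\int_{U_j}|\nabla\zeta|$. Add this set to the edge set, and define $\log\tau$ by rounding $\zeta$ up to $t_0+\delta\mathbb Z$. Since $\zeta$ is bounded, $\tau$ takes finitely many values, and (10) follows. $\square$

**Theorem 1.** *For all $n,k\ge1$, every bounded open $\Omega\subset\mathbb R^n$, every bounded Borel $f:\Omega\to\mathbb R^k$ and every $\lambda>0$,*

$$\min MS^{\infty,\lambda}\le\big((6k)^{1/3}+Ck^{2/9}\log2k\big)\inf\mathcal F^{\infty,\lambda}.\tag{12}$$

*Proof.* Let $\delta=k^{-1/9}/12$. Define a probability density on $[0,1]$ by

$$w(s)=\frac{(s(1-s)-\delta)_+}{c_\delta},\qquad c_\delta=\int_0^1(s(1-s)-\delta)_+ds\ge\frac{1-6\delta}6.$$

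Note that $w\le3$. Then $w(v_i)p_i$ is a probability density in $t$. Let $g_i(x)$ be its mean. Jensen's inequality gives $|g-f|^2\le3D$.

With $W(s)=\int_0^sw$ and $a$ below the supports of the $p_i$, we have $g_i=a+\int_a^\infty W(v_i)\,dt$. Hence $\nabla g_i=\int w(v_i)\nabla_xv_i\,dt$, and (6) gives

$$|\nabla g|\le m\,L(\cdot,\delta)/c_\delta.$$

Take $\tau$ from Proposition 3 and let $\beta>0$. On each open set where $\tau$ takes a given value, apply Proposition 2 to the function $g/(\beta\tau)$ and the matrix $A=\beta\tau I_k$. By (10), the integrand on the right of (8) is at most

$$3D+\frac{k\beta^2e^{4\delta}}3\,D+\frac1{\sqrt2\,\beta c_\delta}\,\lambda m.$$

Choose $\beta$ so that the two fractions are equal. Their common value is

$$\kappa=\Big(\frac{ke^{4\delta}}{6c_\delta^2}\Big)^{1/3}\le(6k)^{1/3}(1+C\delta).$$

Gluing along the edge set of $\tau$ gives a simple function on $U$ with energy at most

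$$\Big(\kappa+3+\frac C{\delta^2}\log\frac{2k}\delta\Big)\int_U(D+\lambda m)\,dx+\varepsilon.$$

By the choice of $\delta$, this factor is at most the one in (12). Now use (5), let $\varepsilon\to0$, and take the supremum over $U\Subset\Omega$. $\square$

## 4. Linear Ramps

To show that (12) is sharp, we need a lower bound for the energy of all partitions. Applying the isoperimetric inequality to each region separately falls short by a factor $\sqrt2$ in the edge term. We recover this factor by treating the regions jointly.

### 4.1. A Perimeter Inequality

We use the following theorem of Milman and Neeman [12]. Let $2\le q\le N+1$. Among partitions of $\mathbb R^N$ into $q$ sets of locally finite perimeter with prescribed positive standard Gaussian measures, the total Gaussian-weighted area of the interfaces is minimized by the Voronoi cells of $q$ suitably placed equidistant points.

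Taking products with Euclidean spaces changes neither measures nor areas. So the minimal value is a lower bound in every dimension. It is also the value for the partition of $\mathbb R^q$ by the index that maximizes $y_j-a_j$, for suitable numbers $a_j$.

Let $\gamma_r$ be the centered Gaussian density on $\mathbb R^n$ with covariance $r^2I$.

**Proposition 4.** *Let $P_1,\dots,P_q\subset\mathbb R^n$ be disjoint bounded sets of finite perimeter and positive volume. Let $S$ be the union of their reduced boundaries, let $r>0$, and put $w_j=\mathbf 1_{P_j}*\gamma_r$. Then*

$$\sqrt2\,\mathcal H^{n-1}(S)\ge\sum_{j=1}^q\Big(\int_{\mathbb R^n}|\nabla w_j|\,dz-\frac{|P_j|}r\Big).\tag{13}$$

*Proof.* Add the complement $P_0$ and fix $z\in\mathbb R^n$. The sets $(P_j-z)/r$ have Gaussian measures $w_j=w_j(z)$. Their interfaces have Gaussian area

$$I(z)=r\int_S\gamma_r(x-z)\,d\mathcal H^{n-1}(x).$$

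Let $G_0,\dots,G_q$ be independent standard normal variables. Let $J^*$ maximize $G_j-a_j$, with the $a_j$ chosen so that $J^*$ has law $(w_j)$. The interfaces of this partition have normals $(e_i-e_j)/\sqrt2$. Gaussian integration by parts in each cell therefore shows that their total area is $\mathbb E\,G_{J^*}/\sqrt2$.

Any other random index $J$ satisfies $G_J-a_J\le G_{J^*}-a_{J^*}$. If $J$ also has law $(w_j)$, then [12] gives

$$\sqrt2\,I(z)\ge\mathbb E\,G_{J^*}\ge\mathbb E\,G_J.\tag{14}$$

Let $\Phi$ be the normal distribution function. Choose $J$ to minimize $E_j/w_j$, where the $E_j=-\log\Phi(G_j)$ are standard exponential. The minimum is standard exponential and independent of $J$. Given $J=j$, the variable $G_j$ thus has distribution function $\Phi^{1/w_j}\le\Phi$. In particular, its conditional mean $b_j$ is non-negative.

Let $b_j'$ be the mean of a standard normal variable conditioned on its upper tail of mass $w_j$. For a standard Gaussian vector $G$ in $\mathbb R^n$, we have $r\nabla w_j(z)=\mathbb E[G\,\mathbf 1_{P_j}(z+rG)]$. Among sets of given Gaussian measure, a half-space maximizes the norm of this vector. Hence $r|\nabla w_j|\le w_jb_j'$.

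We claim that $b_j'-b_j<1$. With $y=(1-\Phi(t))/w_j$,

$$b_j'-b_j=\int_{\mathbb R}\big(\Phi(t)^{1/w_j}-(1-y)_+\big)\,dt.$$

For $t<0$ the integrand is at most $\Phi(t)$. For $t>0$ we use $\Phi^{1/w_j}\le e^{-y}$ and the Mills ratio bound $dt\le\sqrt{\pi/2}\,|dy|/y$. Thus

$$b_j'-b_j\le\frac1{\sqrt{2\pi}}+\sqrt{\frac\pi2}\int_0^\infty\frac{e^{-y}-(1-y)_+}y\,dy<0.40+0.54,$$

because the last integral equals one minus Euler's constant. This proves the claim.

Now (14) gives

$$\sqrt2\,I(z)\ge\sum_{j\ge1}w_jb_j\ge\sum_{j\ge1}\big(r|\nabla w_j(z)|-w_j(z)\big).$$

Integrate over $z$ and divide by $r$. $\square$

### 4.2. The Energy of a Ramp

For $M\in\mathbb R^{k\times n}$, let $e_R(M)$ be the minimum of $MS^{\infty,1}$ on $Q=(0,R)^n$ for the image $f(x)=Mx$, divided by $|Q|$.

**Proposition 5.** *For all $M$ and $R$,*

$$\max\Big\{c_0|M|_*^{2/3},\ \tfrac32|M|_*^{2/3}-3|M|^{2/3}\Big\}-\frac{2n}R\ \le\ e_R(M)\ \le\ \tfrac32|M|_*^{2/3}.\tag{15}$$

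*Proof.* Assume $M\ne0$. Let $s_1\ge s_2\ge\dots$ be its singular values and put $N=|M|_*$.

*Upper bound.* For each $s>0$, the singular value decomposition gives a factorization $M=AA'$ with $|A|^2=s^2N$ and $|A'|^2=N/s^2$. Proposition 2 with $g(x)=A'x$ yields $e_R(M)\le s^2N+\sqrt{N/2}\,/s$. Now apply (4).

*First lower bound.* Let $u$ be a minimizer and put $S=J_u\cup\partial Q$. Choose orthonormal coordinates in space and in color that make $M$ diagonal, and put $\theta_i=\sqrt{s_i/N}$. Since $\sum_i\theta_i^2=1$,

$$\mathcal H^{n-1}(S)\ge\sum_i\theta_i\int_S|\nu_i|\,d\mathcal H^{n-1}.$$

Almost every line in direction $e_i$ that meets $Q$ does so in an interval of some length $h$. If the line meets $S$ in $l$ points, then $u_i$ has at most $l$ constant pieces on this interval. By (4),

$$\int(u_i-s_ix_i)^2dx_i+\theta_il\ge\frac{s_i^2h^3}{12l^2}+\theta_il\ge c_0(s_i\theta_i)^{2/3}h.$$

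Integrate over the lines and sum over $i$, using $\sum_i(s_i\theta_i)^{2/3}=N^{2/3}$. The boundary of $Q$ accounts for the term $2n/R$.

*Second lower bound.* Let $P_1,P_2,\dots$ be the level sets of $u$ of positive volume, with colors $c_j$. In the notation of Proposition 4,

$$\int_{P_j}|Mx-c_j|^2dx=\int|Mz-c_j|^2w_j\,dz-r^2|M|^2|P_j|.$$

Apply (13) to the first $q$ sets and choose $r$ by (4). This gives

$$MS^{\infty,1}(u)+\mathcal H^{n-1}(\partial Q)\ge\sum_{j\le q}\Big[\int\Big(|Mz-c_j|^2w_j+\frac{|\nabla w_j|}{\sqrt2}\Big)dz-\tfrac32|M|^{2/3}|P_j|\Big].\tag{16}$$

Let $Mz_j$ be the orthogonal projection of $c_j$ onto the range of $M$. Put

$$B=(M^\top M)^{1/2},\qquad\varrho=\big(|B(z-z_j)|^2+\varepsilon^2\big)^{1/2},\qquad X=B(z-z_j)/\varrho.$$

Then $|X|\le1$, $\operatorname{div}X\ge(N-s_1)/\varrho$, and $|Mz-c_j|^2\ge\varrho^2-\varepsilon^2$. Since $\int|\nabla w_j|\ge\int w_j\operatorname{div}X$, the integral in (16) is at least

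$$\int\Big(\varrho^2-\varepsilon^2+\frac{N-s_1}{\sqrt2\,\varrho}\Big)w_j\,dz\ge\Big(\tfrac32(N-s_1)^{2/3}-\varepsilon^2\Big)|P_j|.$$

Finally, $(N-s_1)^{2/3}\ge N^{2/3}-|M|^{2/3}$. Let $\varepsilon\to0$ and let $q$ exhaust the partition. $\square$

## 5. Test Cases

### 5.1. Smooth Images

For small $\lambda$ the relevant length scale is $\lambda^{1/3}$. At this scale a smooth image looks like a ramp, and any fixed $\alpha$ acts like $\alpha=\infty$.

**Theorem 2.** *Let $\Omega$ be bounded and open with $|\partial\Omega|=0$, let $f\in C^1(\mathbb R^n;\mathbb R^k)$, and fix $\alpha\in(0,\infty]$. Then*

$$\lim_{\lambda\to0}\lambda^{-2/3}\inf\mathcal F^{\alpha,\lambda}=c_0\int_\Omega|\nabla f|^{2/3}dx,\tag{17}$$

$$\lim_{\lambda\to0}\lambda^{-2/3}\min MS^{\alpha,\lambda}=\int_\Omega e(\nabla f)\,dx,\tag{18}$$

*where $e=\lim_{R\to\infty}e_R$ exists and satisfies*

$$\max\Big\{c_0|M|_*^{2/3},\ \tfrac32|M|_*^{2/3}-3|M|^{2/3}\Big\}\le e(M)\le\tfrac32|M|_*^{2/3}.\tag{19}$$

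*The limits (17) and (18) agree if and only if $\operatorname{rank}\nabla f\le1$ throughout $\Omega$.*

*Proof. The true minimum.* Tile $\mathbb R^n$ by cubes $Q$ of side $R\lambda^{1/3}$, and let $\mathbf m(Q)$ be the minimum of $MS^{\alpha,\lambda}$ on $Q$. Restriction and gluing give

$$\sum_{Q\subset\Omega}\mathbf m(Q)\le\min MS^{\alpha,\lambda}\le\sum_{Q\cap\Omega\neq\emptyset}\big(\mathbf m(Q)+\lambda\mathcal H^{n-1}(\partial Q)\big).$$

Fix $x$ and let $Q$ be the cube containing it. Translate, and rescale space and color by $\lambda^{1/3}$. Then $\lambda^{-2/3}\mathbf m(Q)/|Q|$ becomes $R^{-n}$ times the minimum on $(0,R)^n$ with weights $\alpha\lambda^{-2/3}$ and 1. The rescaled image converges uniformly to $y\mapsto\nabla f(x)y$.

These normalized minima tend to $e_R(\nabla f(x))$. The lower bound follows from $SBV$ compactness, and the upper bound from testing with a minimizer of the limit problem. Testing with constants shows that they are uniformly bounded near $\Omega$.

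By dominated convergence, both the lower and the upper limit in (18) lie between $\int_\Omega e_R(\nabla f)$ and $\int_\Omega e_R(\nabla f)+2n|\Omega|/R$. For linear $f$ this gives $e_R\le e_{R'}+2n/R'$ for all $R,R'$, so $e_R$ converges uniformly. This proves (18), and (19) follows from (15).

*Upper bound in (17).* Let $h_i=\lambda^{1/3}\eta_i$, where $\eta_i$ is smooth and positive near $\overline\Omega$. Take $\mu_{i,x}$ uniform on the interval $I_i$ with center $f_i(x)$ and length $h_i(x)$. For $\sigma$ satisfying (3),

$$\int\sigma_i\cdot\nabla_xv_i\,dt=\frac{\nabla f_i}{h_i}\cdot\int_{I_i}\sigma_i\,dt+\frac{\nabla h_i}{h_i}\cdot\int_{I_i}\frac{t-f_i}{h_i}\,\sigma_i\,dt.$$

Both integrals on the right have norm at most $\lambda_i(x)$, the second after an integration by parts. Hence

$$\lambda^{-2/3}\mathcal F^{\alpha,\lambda}(v)\le\int_\Omega\Big(\sum_i\frac{\eta_i^2}{12}+\max_i\frac{|\nabla f_i|}{\eta_i}\Big)dx+O(\lambda^{1/3}).$$

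Put $b_i=|\nabla f_i|+\varepsilon$. For $\eta_i=6^{1/3}|b|^{-2/3}b_i$ the integrand is at most $c_0|b|^{2/3}$. Approximate these $\eta_i$ uniformly by smooth functions and let $\varepsilon\to0$.

*Lower bound in (17).* Let $h_i=\lambda^{1/3}\eta_i$ again, for arbitrary smooth positive $\eta_i$. Take $\xi_i\in C_c^\infty(\Omega;\mathbb R^n)$ with $\sum_i|\xi_i|\le1$. Let $\psi$ be the odd function with $\psi'(y)=\frac34(1-y^2)_+$, so that $|\psi|\le\frac12$. Put

$$y_i=\frac{t-f_i(x)}{h_i(x)},\qquad q_i=\lambda\,\xi_i(x)\,\psi(y_i),\qquad\sigma_i=\partial_tq_i.$$

These fields are admissible, and $|\sigma_i|^2=O(\lambda^{4/3})$. Integration by parts in $x$ and then in $t$ gives

$$\int\sigma_i\cdot D_xv_i=-\iint\operatorname{div}_xq_i\,d\mu_{i,x}dx=\iint\frac\lambda{h_i}\,\psi'(y_i)\,\xi_i\cdot\nabla f_i\,d\mu_{i,x}dx+O(\lambda),$$

uniformly in $v$. The data integrand is $h_i^2y_i^2$, and $ay^2+b(1-y^2)_+\ge\min\{a,b\}$ whenever $a\ge0$. Therefore

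$$\lambda^{-2/3}\inf\mathcal F^{\alpha,\lambda}\ge\sum_i\int_\Omega\min\Big\{\eta_i^2,\ \frac{3\,\xi_i\cdot\nabla f_i}{4\eta_i}\Big\}dx-O(\lambda^{1/3}).$$

Let $\lambda\to0$. Then let $\xi_i$ tend in $L^1$ to $|\nabla f_i|\nabla f_i/|\nabla f|^2$, taken as zero where $\nabla f=0$. In this limit, $\xi_i\cdot\nabla f_i$ becomes the continuous function $d_i=|\nabla f_i|^3/|\nabla f|^2$. Approximate $(\frac34d_i+\varepsilon)^{1/3}$ uniformly by $\eta_i$ and let $\varepsilon\to0$. The resulting integrand is $\sum_i(\frac34d_i)^{2/3}=c_0|\nabla f|^{2/3}$.

*Equality.* If $M$ has rank one, parallel slabs of width $h$ give $e(M)\le|M|^2h^2/12+1/h$. Together with (4) and (19), this shows $e(M)=c_0|M|^{2/3}$ whenever the rank is at most one. For higher rank we have $|M|_*>|M|$, so $e(M)>c_0|M|^{2/3}$. Since the set where $\operatorname{rank}\nabla f\ge2$ is open, the last claim follows. $\square$

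The dimension-free constants $c_0$ and $\frac32$ in (19) cannot be improved. The first is attained in rank one, and the second is approached by $M=I_k$ as $k\to\infty$.

### 5.2. The Worst Case

**Theorem 3.** *Let $\alpha=\infty$ and $k\ge2$.*

*(a) For $\Omega=(0,1)^k$, $f(x)=x$ and all sufficiently small $\lambda$, the gap exceeds $(6k)^{1/3}-4$.*

*(b) For every $n\ge3$ there are a bounded open $\Omega\subset\mathbb R^n$, a bounded continuous $k$-channel image, range intervals and a weight $\lambda$ for which the gap exceeds $(3k)^{1/3}-3$.*

*Proof.* (a) We have $|I_k|_*=k$ and $|I_k|=\sqrt k$. By Theorem 2, the gap tends to

$$\frac{e(I_k)}{c_0k^{1/3}}\ge(6k)^{1/3}-48^{1/3},\tag{20}$$

and $48^{1/3}<4$.

(b) We discretize this example and realize the resulting graph in $\mathbb R^n$.

*The graph.* Divide $Q=(0,R)^k$ into cubes of side $\varepsilon$, and let $V$ be the set of their centers. Fix $\beta>0$. Join $x,y\in V$ with weight $w_{xy}=2^{1-k}\varepsilon^{k-1}$ if $y-x\in\varepsilon\{\pm1\}^k$, and with weight $w_{xy}=\beta\varepsilon^{k-1}$ if $|y-x|=\varepsilon$. The total weight is at most $(1+k\beta)|Q|/\varepsilon$. For $u:V\to\mathbb R^k$ put

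$$E_\varepsilon(u)=\varepsilon^k\sum_{x\in V}|u_x-x|^2+\sum_{\{x,y\}:\,u_x\ne u_y}w_{xy}.$$

Extend minimizers $u_\varepsilon$ as constants on the small cubes. They are uniformly bounded, and the edges of length $\varepsilon$ bound their jump area. So every sequence $\varepsilon\to0$ has a subsequence along which they converge in $L^1$ to a piecewise constant $u\in SBV$.

For $\theta\in\{\pm1\}^k$, let $N_\theta$ count the edges parallel to $\theta$ on which $u_\varepsilon$ is not constant. For $h\in\varepsilon\mathbb N$, the set of $x\in Q\cap(Q-h\theta)$ with $u_\varepsilon(x+h\theta)\ne u_\varepsilon(x)$ has volume at most $h\varepsilon^{k-1}N_\theta$. Let $\varepsilon\to0$ with $h$ tending to a fixed positive value, and then let that value tend to zero. Slicing and Fatou's lemma give

$$\liminf_{\varepsilon\to0}\varepsilon^{k-1}N_\theta\ge\int_{J_u}|\theta\cdot\nu_u|\,d\mathcal H^{k-1}.$$

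The sharp Khintchine inequality [19] states that $2^{-k}\sum_\theta|\theta\cdot\nu|\ge|\nu|/\sqrt2$. Hence $\liminf\min E_\varepsilon$ is at least the minimum of $MS^{\infty,1/\sqrt2}$ on $Q$ for $f(x)=x$. By scaling, that minimum is $(2^{-1/3}e(I_k)+o(1))|Q|$ as $R\to\infty$.

*The domain.* Represent $V$ by points of $\mathbb R^n$, no four coplanar, and surround them by balls $B_x$ of volume $\varepsilon^k$. Place the points so far apart that the closed balls are disjoint and each segment between two centers meets only its own two balls.

Along each edge put an open cylinder of cross-section $w_{xy}/\lambda$, reaching halfway to the centers of its two balls. For large $\lambda$ the cylinders are disjoint. Let $\Omega$ be the union of the balls and cylinders. Let $f$ be a fixed bounded continuous function on $\mathbb R^n$ that equals $x\in\mathbb R^k$ on $B_x$.

As $\lambda\to\infty$, a minimizer $u$ has jump area $O(1/\lambda)$, by comparison with a constant. By the relative isoperimetric inequality, $u$ equals a constant $u_x$ on $B_x$ outside a set of volume $O(\lambda^{-n/(n-1)})=o(1/\lambda)$.

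Suppose $u_x\ne u_y$ on an edge. A line parallel to the axis of its cylinder on which $u$ does not jump must spend a fixed length in one of the two exceptional sets. Such lines have total cross-section $o(1/\lambda)$. The jumps in this cylinder therefore cost at least $w_{xy}-o(1)$, and

$$\liminf_{\lambda\to\infty}\min MS^{\infty,\lambda}\ge\min E_\varepsilon.$$

For the relaxation, fix $h>0$ and take the range intervals large enough. On $B_x$ and the adjacent half-cylinders, let the $i$-th measure be uniform on $[x_i-h/2,x_i+h/2]$. Across the middle of a cylinder, each channel moves a mass of at most $\varepsilon/h$. By (3), this costs at most $\lambda\varepsilon/h$ per unit area. Thus

$$\limsup_{\lambda\to\infty}\inf\mathcal F^{\infty,\lambda}\le|Q|\Big(\frac{kh^2}{12}+\frac{1+k\beta}h\Big).$$

Choose $h$ by (4), and let $\varepsilon\to0$, $\beta\to0$ and $R\to\infty$ in this order. By (20), the lower limit of the gap is at least $(3k)^{1/3}-24^{1/3}$, and $24^{1/3}<3$. $\square$

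### 5.3. Planar Images

For $n=2$, two elementary estimates locate the largest limiting gap in Theorem 2 to within four percent.

A randomly translated tiling by regular hexagons of side $s$ gives $e(M)\le\frac5{24}s^2|M|^2+\frac2{\sqrt3\,s}$. By (4), $e(M)\le(15/8)^{1/3}|M|^{2/3}$. So the limiting gap of every nonconstant $C^1$ planar image is at most $(10/3)^{1/3}<1.5$, for any number of channels.

Conversely, let $f(x)=x$. By comparison with a disc, a region of area $a$ has data cost at least $a^2/(2\pi)$ and half-perimeter at least $\sqrt{\pi a}$. Their sum is at least $\frac32a$, so $e(I_2)\ge\frac32$. The limiting gap of this two-channel ramp is therefore at least $3^{1/3}>1.44$.

## 6. Conclusion

For partitioning with quadratic data term, the supremum of the gap of the relaxation [17] over all dimensions, domains and images is $(1+o(1))(6k)^{1/3}$. Trimmed averaging followed by Gaussian rounding achieves this factor, and the Gaussian multi-bubble theorem shows that no rounding does asymptotically better. On $C^1$ images with vanishing edge weight, a loss occurs exactly where the channel gradients are not parallel.

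The error term in Theorem 1 is not optimized and gives no useful number for $k=3$. We have not determined the worst case for arbitrary planar images, or for arbitrary images with $\alpha<\infty$.
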